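# The Price of Replanning with the Value of Information in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A value of information (VOI) planner for partially observable Markov decision processes (POMDPs) skips an observation when doing so costs at most a fraction $\kappa$ of the value. Laouar, Ho, and Sunberg (2026) proved that the resulting plan has regret at most $\kappa H^2$, for rewards in $[-1,1]$ and effective horizon $H=1/(1-\gamma)$. An online agent does not follow this plan: it reads every observation and plans again. We determine how much such an agent can lose. For $\gamma\ge1/2$ and $\kappa\le1/6$, its worst-case regret is $\Theta(\min\{H,\kappa H^3\})$, and we identify the leading constant as $\gamma\to1$. If every step reveals the state with probability at least $\sigma$, the term $\kappa H^3$ becomes $\kappa H^2\min\{H,1/\sigma\}$. We give a nine-state POMDP on which, at search depth 20 and for all $\kappa\in[0.02,0.034]$, open-loop and closed-loop replanning are both optimal while VOI replanning earns nothing. For nonnegative rewards and horizon $D\ge2$, the worst-case fraction of the optimum that the agent collects is exactly $(1-\kappa)^{\binom{D-1}{2}}$. A one-line change to the backup improves this to exactly $(1-\kappa)^{D-2}$.

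## Introduction

Agents that act under partial observability often plan online. They search from the current belief, execute one action, update the belief, and search again. Since each search branches on both actions and observations, it is attractive to omit the observation branches that matter little.

Laouar, Ho, and Sunberg (2026) do this with an adaptive VOI backup. At each belief, the backup uses the open-loop value if it is within a fraction $\kappa$ of the closed-loop value. They bound the regret of the resulting value function and design a tree search, VOIMCP, to estimate it. The bound describes an agent that really discards the observations its plan skips. The agent in their experiments passes every observation to a filter and replans.

One might expect the extra information to help, as it provably does for a purely open-loop planner. However, the adaptive value is not convex in the belief. An uncertain agent has a strong reason to watch its sensor, and in doing so it also notices rare events. An informed agent finds each look not quite worthwhile. The planner may therefore pay to become uncertain. The filter then removes the uncertainty, and the planner pays again.

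In this work, we quantify this effect with three results.

1. **Regret.** For $\gamma\ge1/2$ and $\kappa\le1/6$, we determine the worst-case regret under replanning up to absolute constants, as a function of $\kappa$, $H$, and the probability that a step reveals the state (Theorem 1). The order $\kappa H^2$ survives in fully observable problems. In general the correct order is $\min\{H,\kappa H^3\}$.
2. **Total failure.** For $\gamma\ge0.95$, $2/H^2\le\kappa\le1/6$, and large enough search depth, the agent can earn zero although its first plan is optimal (Theorem 2). On the same example, the return of VOIMCP tends to zero as its budget grows.
3. **Exact ratio and a repair.** For nonnegative rewards, we find the exact worst-case ratio for a family of backups that pass part of the closed-loop penalty to the parent node (Theorem 3). The exponent is quadratic in the horizon unless the whole penalty is passed on, in which case it is linear.

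## Related Work

Threshold backups between open-loop and closed-loop values were used by Flaspohler, Roy, and Fisher (2020) to build macro-actions. Laouar, Ho, and Sunberg (2026) introduced the relative threshold studied here. Both regret analyses concern the planned policy. Kong and Indelman (2026) refine a mixed open-loop and closed-loop tree until bounds certify an optimal root action. Their method does not use this threshold, and our lower bounds do not apply to it.

Open-loop feedback control is never worse than the best open-loop plan (Bertsekas 2005). White and Harrington (1980) used Jensen's inequality to study when better information improves a suboptimal controller, and our positive results build on that argument. Information can hurt suboptimal POMDP policies; Andriotis, Papakonstantinou, and Chatzi (2020) give an example in maintenance planning.

Acting greedily on an approximate value function can multiply its error by $O(H)$ (Singh and Yee 1994). That argument gives the upper bound $O(\kappa H^3)$ in our setting. It does not show that the extra factor occurs, because the adaptive value is no arbitrary approximation: it is the exact value of a feasible policy.

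Our examples use a form of strategic ignorance, which Carrillo and Mariotti (2000) studied for time-inconsistent decision makers. The backup resembles the sophisticated present-biased agent of Kleinberg, Oren, and Raghavan (2016), since it penalizes the current observation and predicts later ones without charging for them. Our repair is a multiplicative version of the sensing costs of Hansen, Barto, and Zilberstein (1996).

## Partially Observable Markov Decision Processes

We consider POMDPs with finite state, action, and observation sets, discount factor $\gamma$, and rewards scaled to $[-1,1]$. We identify a state with the belief concentrated on it. Let $r(b,a)$ be the expected reward and $\tau(b,a,o)$ the Bayesian update. The open-loop update is $\tau(b,a)=\mathbb E_o[\tau(b,a,o)]$. Define
$$
\begin{aligned}
\mathbb B f(b)&=\max_a\{r(b,a)+\gamma\,\mathbb E_o f(\tau(b,a,o))\},\\
\mathbb B^{OL} f(b)&=\max_a\{r(b,a)+\gamma f(\tau(b,a))\}.
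\end{aligned}
$$
Both operators are monotone and preserve piecewise linear convexity (Smallwood and Sondik 1973). The optimal value is $V_d^*=\mathbb BV_{d-1}^*$ with $V_0^*=0$. We write $H_d=\sum_{t=0}^{d-1}\gamma^t$ and, when $\gamma<1$, $H=1/(1-\gamma)$.

An observation is *revealing* for an action if at most one successor state can emit it under that action. A POMDP is *$\sigma$-revealing* if every state and action produce a revealing observation with probability at least $\sigma$. Every POMDP is $0$-revealing, and fully observable problems are $1$-revealing. We set
$$
M=\frac1{1-\gamma(1-\sigma)}\in[1,H].
$$
Thus $M=\Theta(\min\{H,1/\sigma\})$.

## Value of Information under Replanning

### Adaptive Values and the Replanning Agent

Fix $\kappa\in(0,1)$ and let $q=1-\kappa$. Starting from $\hat V_0=0$, define
$$
\begin{aligned}
Q_d^{OL}(b,a)&=r(b,a)+\gamma\hat V_{d-1}(\tau(b,a)),\\
Q_d^{CL}(b,a)&=r(b,a)+\gamma\,\mathbb E_o\hat V_{d-1}(\tau(b,a,o)).
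\end{aligned}
$$
For each mode $m\in\{OL,CL\}$, let $\hat V_d^m(b)=\max_aQ_d^m(b,a)$. The adaptive value is
$$
\hat V_d=\begin{cases}\hat V_d^{OL},&\text{if }\hat V_d^{OL}\ge \hat V_d^{CL}-\kappa|\hat V_d^{CL}|,\\ \hat V_d^{CL},&\text{otherwise.}\end{cases}\tag{1}
$$
Theorem 1 of Laouar, Ho, and Sunberg (2026) states that, for $\gamma<1$,
$$
|V_d^*-\hat V_d|\le\kappa HH_d\le\kappa H^2.\tag{2}
$$

Let $U_d=\max\{\hat V_d^{OL},\hat V_d^{CL}\}$, with $U_0=0$. With $d$ steps left, the *replanning agent* selects a pair $(a,m)$ with $Q_d^m(b,a)=U_d(b)$. This is the root rule of VOIMCP with exact values in place of estimates. The agent executes $a$, moves to $\tau(b,a,o)$ whatever the mode, and repeats with $d-1$ steps left. Its value satisfies
$$
W_d(b)=r(b,a)+\gamma\,\mathbb E_oW_{d-1}(\tau(b,a,o)),\qquad W_0=0.
$$
Our results hold however the agent breaks ties. A *sink* is an absorbing state with zero reward and an observation of its own.

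**Lemma 1.** *For every $d\ge1$:*

*(a) $\max\{\hat V_d^{OL},\ \hat V_d^{CL}-\kappa|\hat V_d^{CL}|\}\le\hat V_d\le U_d\le V_d^*$.*

*(b) If $b=t\,b'+(1-t)\,\mathsf{sink}$ with $t\in[0,1]$, then $\hat V_d(b)=t\hat V_d(b')$.*

*Proof.* The first two inequalities follow from the two cases of (1). The last follows by induction, since convexity gives $\mathbb B^{OL}V_{d-1}^*\le\mathbb BV_{d-1}^*$. For (b), induction shows that every $Q_d^m$ scales by $t$, and the test in (1) is invariant under positive scaling. ∎

### A POMDP in Which Information Hurts

Let $0<2\epsilon\le\delta$, $\theta=1-\epsilon-\delta\ge0$, and $c\in(0,2]$. The POMDP $\mathcal E(\epsilon,\delta,c)$ has actions $\{0,1,2\}$ and nine states. In the table, $k\in\{0,1\}$ and $j\in\{0,1,2\}$.

| State | Action | Reward | Next state |
|---|---|---|---|
| $\mathsf{start}$ | any | $0$ | $\mathsf{lobby}_0$ or $\mathsf{lobby}_1$, uniformly |
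| $\mathsf{lobby}_k$ | $0,1$ (*wait*) | $1-c$ | $\mathsf{lobby}_0$ or $\mathsf{lobby}_1$, uniformly |
| $\mathsf{lobby}_k$ | $2$ (*leave*) | $1$ | $\mathsf{patrol}_k$ |
| $\mathsf{patrol}_k$ | $0,1$ | $1$ | $\mathsf{patrol}_k$, $\mathsf{task}_k$, $\mathsf{task}_2$ with probabilities $\theta,\delta,\epsilon$ |
| $\mathsf{task}_j$ | $j$ | $1$ | $\mathsf{task}_j$ |
| all other pairs | | $0$ | $\mathsf{sink}$ |

The observation names the new state, with one exception: after action $0$ or $1$, both patrol states emit the same blank symbol. The POMDP is therefore $(\epsilon+\delta)$-revealing. An agent that starts from a known state and reads every observation always knows the state. From a lobby, it can earn $1$ at every step by leaving at once.

The index $k$ announces which routine task may arise, while $\mathsf{task}_2$ is a rare emergency. Let $\overline{\mathsf{lobby}}$ and $\overline{\mathsf{patrol}}$ be the beliefs with $k$ uniform. The loss from missing emergencies is given by $E_0=0$ and
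$$
E_d=\gamma\epsilon H_{d-1}+\gamma\theta E_{d-1}=\frac{\epsilon}{\epsilon+\delta}\sum_{t=0}^{d-1}\bigl(\gamma^t-(\gamma\theta)^t\bigr).\tag{3}
$$
The next two conditions make an informed planner skip observations and an uninformed planner use them:
$$
\gamma\epsilon H_{d-1}<\kappa\,(H_d-\gamma\theta E_{d-1})\quad\text{for }1\le d<D,\tag{A}
$$
$$
\kappa<\frac{\gamma}{1+\gamma}\Bigl(\epsilon+\frac\delta2\Bigr).\tag{B}
$$

**Lemma 2.** *Assume (A) and (B). For $0\le d<D$,*
$$
\hat V_d(\mathsf{patrol}_k)=H_d-E_d,\qquad \hat V_d(\overline{\mathsf{patrol}})=\hat V_d(\overline{\mathsf{lobby}})=H_d.
$$
*Consequently, for $1\le d\le D$ and both modes $m$,*
$$
Q_d^{OL}(\mathsf{lobby}_k,\text{wait})=H_d-c,\qquad Q_d^m(\mathsf{lobby}_k,\text{leave})=H_d-\gamma E_{d-1}.\tag{4}
$$

*Proof.* Put $F_d=H_d-E_d$. By (3), $F_d=1+\gamma(\theta F_{d-1}+\delta H_{d-1})\ge0$.

Call a belief *informed* if, for one $k$, it has masses $x,z,y$ on $\mathsf{patrol}_k,\mathsf{task}_k,\mathsf{task}_2$ and the rest on the sink. We show by induction that such a belief satisfies
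$$
\hat V_d(b)=\max\{xF_d+zH_d,\ yH_d\}.\tag{5}
$$
Action $2$ is worth $yH_d$ in both modes. Action $k$ earns $x+z$ and leads to masses $(x\theta,\ x\delta+z,\ x\epsilon)$. Since $\delta\ge\epsilon$, the first term of (5) is the larger one at this successor. Hence
$$
\begin{aligned}
Q_d^{OL}(b,k)&=xF_d+zH_d,\\
Q_d^{CL}(b,k)&=Q_d^{OL}(b,k)+x\gamma\epsilon H_{d-1}=x(H_d-\gamma\theta E_{d-1})+zH_d.
\end{aligned}
$$
Action $1-k$ gives the same expressions with $z$ replaced by $0$. By (A), every action has $Q_d^{OL}>qQ_d^{CL}$, unless both values are zero. The backup is therefore open-loop, which proves (5).

Next consider $\overline{\mathsf{patrol}}$. The claim is clear for $d\le1$, so let $d\ge2$. Action $2$ is worth zero. After action $0$ or $1$, the posterior is $\overline{\mathsf{patrol}}$ or a task state, so $\hat V_d^{CL}=H_d$ by induction. If that observation is skipped, the following action enters the sink without reward with probability at least $\min\{\epsilon+\delta/2,\ 1-\epsilon\}=\epsilon+\delta/2$. Thus
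$$
\hat V_d^{OL}(\overline{\mathsf{patrol}})\le\mathbb B^{OL}V_{d-1}^*(\overline{\mathsf{patrol}})\le H_d-\gamma\Bigl(\epsilon+\frac\delta2\Bigr)H_{d-1}<qH_d.\tag{6}
$$
The last step uses (B) and $H_d\le(1+\gamma)H_{d-1}$. The backup is therefore closed-loop, with value $H_d$.

Finally, leaving $\overline{\mathsf{lobby}}$ in open-loop mode leads to $\overline{\mathsf{patrol}}$ and is worth $H_d$. Lemma 1(a) gives $\hat V_d(\overline{\mathsf{lobby}})=H_d$. One more backup yields (4). ∎

By (4), the agent waits whenever $c<\gamma E_{d-1}$. Its plan is to redraw $k$ once, ignore the result, and leave. The filter reads the result, so the agent faces the same choice at the next step.

### Tight Suboptimality

Let $\mathrm{Reg}(\kappa,\gamma,\sigma)$ be the supremum of $V_D^*(b)-W_D(b)$ over all horizons, initial beliefs, and $\sigma$-revealing POMDPs with rewards in $[-1,1]$.

**Theorem 1 (Replanning Regret).** *Let $\gamma\in[1/2,1)$, $\kappa\in(0,1/6]$, and $\sigma\in[0,1]$. Then*
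$$
\frac{\gamma H}{\gamma H+14}\ \le\ \frac{\mathrm{Reg}(\kappa,\gamma,\sigma)}{\min\{2H,\ \gamma\kappa H^2M\}}\ \le\ 1+\frac1M.
$$
*The lower bound needs only nine states and three actions.*

The ratio always lies in $[1/15,2]$. It tends to $1$, uniformly in $\kappa$, as $\gamma\to1$ and $\sigma\to0$. For unrestricted POMDPs we have $M=H$, so the regret is $(1+o(1))\min\{2H,\kappa H^3\}$ as $\gamma\to1$.

The upper bound rests on a limit to how far $\hat V_d$ can be from convex.

**Lemma 3.** *In a $\sigma$-revealing POMDP with $\gamma<1$, every finite mixture $b=\sum_ip_ib_i$ satisfies*
$$
\hat V_d(b)\le\sum_ip_i\hat V_d(b_i)+G,\qquad G=\kappa HM.
$$

*Proof.* We use induction on $d$, the case $d=0$ being trivial.

Suppose that $\hat V_d(b)=Q_d^{OL}(b,a)$. Since $\tau(b,a)=\sum_ip_i\tau(b_i,a)$, the induction hypothesis and Lemma 1(a) give
$$
\hat V_d(b)\le\sum_ip_iQ_d^{OL}(b_i,a)+\gamma G\le\sum_ip_i\hat V_d(b_i)+G.
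$$

Suppose instead that $\hat V_d(b)=Q_d^{CL}(b,a)$. Each posterior $\tau(b,a,o)$ is the mixture of the $\tau(b_i,a,o)$ with weights $p_i\mathbb P(o\mid b_i,a)/\mathbb P(o\mid b,a)$. If $o$ is revealing, all these posteriors coincide. The other observations have total probability at most $1-\sigma$, and we apply the induction hypothesis to them. By Lemma 1(a), $Q_d^{CL}(b_i,a)\le\hat V_d(b_i)+\kappa H$. Therefore
$$
\hat V_d(b)\le\sum_ip_i\hat V_d(b_i)+\kappa H+\gamma(1-\sigma)G=\sum_ip_i\hat V_d(b_i)+G.\qquad∎
$$

*Proof of Theorem 1.* For the upper bound, let $a$ be the action selected at $b$. In either mode, Lemma 3 and $\hat V_{d-1}\le U_{d-1}$ give
$$
U_d(b)\le r(b,a)+\gamma\,\mathbb E_oU_{d-1}(\tau(b,a,o))+\gamma G.
$$
Iterating along the agent's trajectory yields $U_D-W_D\le\gamma GH$. By (2), $U_D\ge\mathbb B\hat V_{D-1}\ge V_D^*-\gamma\kappa H^2$. The regret is thus at most $\gamma\kappa H^2(M+1)$. It is also at most $2H$.

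For the lower bound, take $\mathcal E(\epsilon,\delta,c)$ with
$$
s=\max\{\sigma,6\kappa\},\qquad L=\frac1{1-\gamma(1-s)},\qquad \epsilon=\frac{\kappa}{\gamma(1+\kappa L)},\qquad\delta=s-\epsilon.
$$
Since $\epsilon<2\kappa$, we have $\delta>2\epsilon$. Also $\theta=1-s\ge0$, and the POMDP is $\sigma$-revealing.

Condition (B) holds because $\epsilon+\delta/2>s/2\ge3\kappa$ and $\gamma\ge1/2$. Unrolling (3) gives $E_d\le\gamma\epsilon LH_d$, so
$$
\kappa(H_d-\gamma\theta E_{d-1})\ge\kappa(1-\gamma\epsilon L)H_d=\gamma\epsilon H_d>\gamma\epsilon H_{d-1}.
$$
Hence (A) holds for every $D$.

As $d\to\infty$, $E_d$ increases to $E_\infty=\gamma\epsilon LH=\kappa H/(L^{-1}+\kappa)$. Since $L^{-1}\le M^{-1}+6\kappa$,
$$
\gamma E_\infty\ge\frac{w}{1+7w/(\gamma H)},\qquad w=\gamma\kappa HM.\tag{7}
$$
Choose any positive $c<\min\{2,\gamma E_\infty\}$. By (4), there is a $d_0$ such that the agent waits whenever more than $d_0$ steps remain. Its regret from $\mathsf{lobby}_0$ is then at least $cH_{D-d_0}$, which tends to $cH$. Thus $\mathrm{Reg}\ge H\min\{2,\gamma E_\infty\}$.

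The right side of (7) increases with $w$, so it is at least $\min\{2,w\}/(1+14/(\gamma H))$. This proves the lower bound. ∎

## POMDP Replanning with Fixed Depth and with Charged Backups

### Failure of VOIMCP at Fixed Depth

Implementations usually search to the same depth $D$ at every step. In that case the agent above never leaves the lobby.

We also analyze VOIMCP itself. At a history node $h$, its arms are the pairs $e=(a,m)$. An arm's *score* is its mean return $\bar Q(he)$ in open-loop mode and $\bar Q(he)-\kappa|\bar Q(he)|$ in closed-loop mode. The search tries each arm once and then maximizes the score plus a bonus
$$
C\,N(h)^{\alpha_1}/N(he)^{\alpha_2},\qquad C>0,\quad 0<\alpha_1<\alpha_2,
$$
where $N$ counts visits and the constants may depend on depth. This covers both the analyzed and the experimental parameters of Laouar, Ho, and Sunberg (2026). After $n$ simulations, the search returns the root arm with the largest $\bar Q$. We assume exact filtering and a new tree at each step.

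**Theorem 2.** *Suppose that either*

*(i) $\gamma=0.95$, $D=20$, and $\kappa\in[0.02,0.034]$, or*

*(ii) $\gamma\in[0.95,1)$, $2/H^2\le\kappa\le1/6$, and $D$ is large enough in terms of $\gamma$ and $\kappa$.*

*Then there is a nine-state POMDP with rewards in $\{0,1\}$ on which the following hold when every search has depth $D$.*

1. *The first adaptive plan is optimal: $\hat V_D(b_0)=V_D^*(b_0)$.*
2. *Exact closed-loop replanning and exact open-loop replanning both earn $1$ at every step after the first, which is optimal.*
3. *Exact adaptive replanning earns $0$ at every step.*
4. *The expected discounted return of VOIMCP tends to $0$ as $n\to\infty$.*

*In case (i), one POMDP works for the whole interval of $\kappa$.*

*Proof Sketch.* We use $\mathcal E(\epsilon,\delta,1)$ with $\gamma E_{D-1}>1$, so that (4) favors waiting at every step. We then show that the relevant VOIMCP estimates converge almost surely to the values in (4). The full proof follows the references. ∎

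### Charging for Closed-Loop Backups

The backup (1) penalizes the closed-loop value when choosing a mode, but passes the unpenalized value to the parent. For nonnegative rewards, consider passing on part of the penalty. Given $\lambda\in[q,1]$, replace (1) by
$$
\hat V_d=\begin{cases}\hat V_d^{OL},&\text{if }\hat V_d^{OL}\ge q\hat V_d^{CL},\\ \lambda\hat V_d^{CL},&\text{otherwise.}\end{cases}\tag{8}
$$
The original backup has $\lambda=1$. At $\lambda=q$ we obtain the *charged backup* $\hat V_d=\max\{\hat V_d^{OL},q\hat V_d^{CL}\}$. Lemma 1 holds for (8) with the same proof. We define $W_D$ as before, with the search depth equal to the number of remaining steps.

**Theorem 3.** *Let $\gamma\in(0,1]$, $q=1-\kappa\in(0,1)$, $\lambda\in[q,1]$, and $D\ge2$. Over all POMDPs with nonnegative rewards and all beliefs with $V_D^*(b)>0$,*
$$
\inf\frac{W_D(b)}{V_D^*(b)}=q^{D-2}\Bigl(\frac q\lambda\Bigr)^{\binom{D-2}{2}}.
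$$
*This equals $q^{\binom{D-1}2}$ for the original backup and $q^{D-2}$ for the charged backup. If $\gamma<1$ and rewards lie in $[0,1]$, the charged backup also satisfies $V_D^*-W_D\le\gamma\kappa H^2$.*

*Proof Sketch.* For the guarantee, we compare $\hat V_d$ with a convex value function that multiplies the return by $\lambda$ at each observation. For tightness, we split a key into random shares along a corridor. An uninformed planner must read every share. An informed planner skips them all and loses a factor $q$ per step. The agent repeatedly pays to become uninformed. The full proof follows the references. ∎

### Discussion

The original plan guarantees a fraction $q^{D-1}$ of the optimum, by (10) below. At $\kappa=0.03$ and $D=20$, a pair used in the experiments of Laouar, Ho, and Sunberg (2026), this fraction is about $56\%$. Under replanning the exact worst case is about $0.55\%$, and the charged backup raises it to about $58\%$. More generally, guaranteeing a constant fraction under replanning requires $\kappa=O(D^{-2})$ for the original backup, while $\kappa=O(D^{-1})$ suffices for the charged one.

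The charged backup still prunes. If some fixed action sequence earns at least $qV_d^*(b)$, Lemma 1(a) shows that the backup at $b$ is open-loop. In a tree search, charging corresponds to passing $qR$ rather than the sampled return $R$ to the parent after a closed-loop arm.

Two natural changes at the root do not remove the problem. First, the agent could apply the penalty when selecting its root action. All our examples persist, because open-loop waiting already beats both modes of leaving. Second, it could use only closed-loop values at the root. Then (4) and Lemma 1(a) give
$$
Q_d^{CL}(\mathsf{lobby}_k,\text{wait})\ge H_d-(1+\gamma)c,
$$
so the lower bound of Theorem 1 falls by a factor of at most $1+\gamma$.

## Conclusion

The $\kappa H^2$ guarantee for adaptive VOI plans does not extend to an agent that filters and replans. We determined the order of the additional loss, showed how revealing observations reduce it, and found the exact worst-case ratio for nonnegative rewards. Passing the penalty up the tree restores a guarantee of the original order. These are worst-case results for exact backups and for the large-budget limit of VOIMCP. They are consistent with good performance on particular benchmarks, and we have not evaluated the charged backup under small search budgets.

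## Proof of Theorem 2

**Choosing the Parameters.** We use $\mathcal E(\epsilon,\delta,1)$ with $b_0=\mathsf{start}$. We need (A), (B), and $\gamma E_{D-1}>1$.

In case (i), take $\epsilon=0.02$ and $\delta=0.1$, so that $\gamma\theta=0.836$. Formula (3) gives $1.09<E_{19}<1.10$, and hence $\gamma E_{19}>1$. For $d<20$ we have $\gamma\theta E_{d-1}<1$. The right side of (A) therefore exceeds $\kappa(H_d-1)=\kappa\gamma H_{d-1}$, and (A) holds because $\kappa\ge\epsilon$. The right side of (B) is $0.07\cdot0.95/1.95>0.034$.

In case (ii), take $\epsilon$ and $\delta$ from the proof of Theorem 1 with $\sigma=0$. Then $w\ge2\gamma$ and $H\ge20$, so (7) gives
$$
\gamma E_\infty\ge\frac{2\gamma}{1+14/H}\ge\frac{1.9}{1.7}>1.
$$
Thus $\gamma E_{D-1}>1$ for all large $D$.

**Exact Planners.** Lemmas 1 and 2 give $\hat V_D(\mathsf{start})=\gamma H_{D-1}=V_D^*(\mathsf{start})$, which is claim 1. Claim 3 follows from (4).

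For claim 2, let $Y_d$ be either $V_d^*$ or the pure open-loop value $(\mathbb B^{OL})^d0$. In both cases $Y_d$ is convex, symmetric in $k$, and nondecreasing in $d$. At $\mathsf{lobby}_k$, the planner therefore values waiting at no more than $\gamma Y_{D-1}(\mathsf{lobby}_k)<Y_D(\mathsf{lobby}_k)$, so it leaves. Afterwards it always knows the state. An action that enters the sink is worth $0$ and any other action earns $1$, so it earns $1$ at every step.

**Limits of the Search Statistics.** Run VOIMCP from $\mathsf{lobby}_k$ and let $n\to\infty$. The tree of histories with positive probability is finite. Let $b_h$ be the belief at node $h$, and let $\bar V(h)$ be the mean return from $h$. The following three facts hold almost surely.

First, at a node visited infinitely often, every arm is used infinitely often. Otherwise, the bonus of an arm used finitely often would exceed that of an arm used infinitely often by an amount tending to infinity. Scores are bounded, so the second arm would eventually never be chosen.

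Second, arm choices depend only on earlier simulations and on the current history. Given these, the state at $h$ has law $b_h$. The reward and observation pairs at successive uses of an arm are thus independent and identically distributed. It follows that every node is visited infinitely often, and the strong law of large numbers gives
$$
\bar Q(he)-r(b_h,a)-\gamma\sum_o\mathbb P(o\mid b_h,e)\,\bar V(heo)\to0.\tag{9}
$$
Here $e=(a,m)$, and an open-loop arm has a single null observation. Induction on the remaining depth $d$, with convexity of $V_{d-1}^*$, yields $\limsup\bar V(h)\le V_d^*(b_h)$.

Third, suppose that the score of $e$ is eventually at least $\Delta>0$ below that of another arm. Each late use of $e$ requires its bonus to be at least $\Delta$. Hence $N(he)=O(N(h)^{\alpha_1/\alpha_2})=o(N(h))$, and $e$ does not affect the limit of $\bar V(h)$.

**Completing the Proof.** We show by induction on $d<D$ that $\bar V(h)\to\hat V_d(b_h)$ for each kind of belief in Lemma 2. The case $d=0$ is trivial.

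- *Informed beliefs.* All children are informed, so (9) gives $\bar Q\to Q_d^m$ for every arm. We showed that $Q_d^{OL}>qQ_d^{CL}$ unless both vanish. Hence every arm with maximal limiting score has value $\hat V_d(b_h)$.
- *The belief $\overline{\mathsf{patrol}}$.* For $d=1$, every arm with maximal score returns $1$. For $d\ge2$, the closed-loop arms for actions $0$ and $1$ have $\bar Q\to H_d$, so their scores tend to $qH_d$. By (6) and (9), every other score has a strictly smaller limit superior.
- *The belief $\overline{\mathsf{lobby}}$.* Open-loop leaving has $\bar Q\to H_d$. Open-loop waiting has score at most $H_d-1$, and closed-loop arms have score at most $qH_d$.

In each case the third fact completes the induction step.

At the root, (9) now shows that open-loop waiting has $\bar Q\to H_D-1$, while both leaving arms have $\bar Q\to H_D-\gamma E_{D-1}<H_D-1$. Let $p_n$ be the larger of the probabilities of leaving from the two lobby states. Then $p_n\to0$. A reward at time $t$ requires the agent to have left at one of the times $1,\dots,t$. Its expected discounted return is therefore at most $p_n\sum_{t\ge1}t\gamma^t$, which tends to $0$. ∎

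## Proof of Theorem 3

Put $\mu=q/\lambda\le1$.

**A Convex Comparison Function.** Define $J_0=0$ and
$$
\begin{aligned}
J_d&=\max\{\mathbb B^{OL}J_{d-1},\ \lambda\,\mathbb BJ_{d-1}\},\\
K_d(b,a)&=r(b,a)+\gamma\,\mathbb E_oJ_{d-1}(\tau(b,a,o)),
\end{aligned}
$$
with $K_d(b)=\max_aK_d(b,a)$. Each $J_d$ is convex, so Jensen's inequality gives $J_d(b)\le K_d(b)$. We claim that for $d\ge1$,
$$
\mu^{d-1}J_d\le\hat V_d\le J_d,\qquad \hat V_d\ge q^{d-1}V_d^*.\tag{10}
$$
At $d=1$ the three functions coincide. For larger $d$, rule (8) gives
$$
\mu\max\{\hat V_d^{OL},\lambda\hat V_d^{CL}\}\le\max\{\hat V_d^{OL},q\hat V_d^{CL}\}\le\hat V_d\le\max\{\hat V_d^{OL},\lambda\hat V_d^{CL}\}.
$$
Since rewards are nonnegative, $\mathbb B(tf)\ge t\,\mathbb Bf$ for $t\in[0,1]$, and likewise for $\mathbb B^{OL}$. These facts prove (10) by induction.

**The Guarantee.** Let $a$ be selected at $b$ with $d\ge2$ steps left. By (10) and convexity of $J_{d-1}$, both $Q_d^{OL}(b,a)$ and $Q_d^{CL}(b,a)$ are at most $K_d(b,a)$. Applying the lower bounds in (10) at depth $d-1$, we obtain
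$$
K_d(b,a)\ge U_d(b)\ge\mathbb B\hat V_{d-1}(b)\ge\max\{\mu^{d-2}K_d(b),\ q^{d-2}V_d^*(b)\}.\tag{11}
$$
We show that $W_d(b)\ge\mu^{\binom{d-1}2}K_d(b)$, which is an equality at $d=1$. The induction hypothesis and $K_{d-1}\ge J_{d-1}$ give
$$
W_d(b)\ge\mu^{\binom{d-2}2}K_d(b,a).
$$
The first term of the maximum in (11) completes the induction. The second term, at $d=D$, gives $W_D\ge q^{D-2}\mu^{\binom{D-2}2}V_D^*$.

For the charged backup, $\mu=1$ and so $W_D\ge\mathbb BJ_{D-1}$. If $\gamma<1$ and rewards lie in $[0,1]$, then $J_d\ge\mathbb BJ_{d-1}-\kappa H$, which gives $J_d\ge V_d^*-\kappa H^2$. Hence $W_D\ge V_D^*-\gamma\kappa H^2$.

**A Matching Construction.** For $D=2$ the guarantee is already $1$, so let $D\ge3$. Choose an integer $\ell$ with $1/\ell<q\lambda^D$, and choose $\zeta>0$ with $(1+\zeta)q\le1$. Let $\nu$ be the law on $\mathbb Z_\ell$ that puts mass $q$ on $0$ and spreads the rest evenly. Its largest mass is $q$. Define probabilities
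$$
v_D=1,\qquad v_{d-1}=(1+\zeta)\,q\,\mu^{d-3}\,v_d\quad(3\le d\le D).
$$

Besides the sink, there are two kinds of states, each labeled by the number $d$ of remaining steps.

- A *lobby* state $(d,k)$, for $2\le d\le D$, holds a key $k\in\mathbb Z_\ell$ and is observed exactly.
- A *corridor* state $(d,k,z,u,y)$, for $1\le d<D$, holds a key $k$, a remainder $z$, a share $u$, and a signal $y$, all in $\mathbb Z_\ell$. Only $(u,y)$ is observed.

An action is a pair $(y',k')\in\mathbb Z_\ell^2$. The dynamics use standard additive secret sharing of the key.

1. In a lobby with $d\ge3$, action $(0,0)$ *leaves*. It leads to $(d-1,k,k,0,0)$ with probability $v_d$ and to the sink otherwise. Every other action *waits*, and leads to a level $d-1$ lobby with a fresh uniform key.
2. In a lobby with $d=2$, every action leads to $(1,0,0,0,0)$ with probability $v_2$ and to the sink otherwise.
3. In a corridor state with $d\ge2$, an action with $y'\ne y$ leads to the sink. Otherwise the next state is $(d-1,k,z-u^+,u^+,y^+)$, where $y^+$ is drawn independently from $\nu$. The share $u^+$ is independent and uniform if $d\ge3$, and equals $z$ if $d=2$.
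4. In a corridor state with $d=1$, action $(y,k)$ earns $1$, and every action leads to the sink.

All other rewards are zero. Every value at level $d$ carries the same factor $\gamma^{d-1}$, so we may take $\gamma=1$. The initial state is the lobby $(D,0)$. Its optimal value is $1$, attained by leaving and reading every signal.

**Known Key.** Suppose that $b$ is supported on the sink and on level $d$ corridor states with a single key. Let $b(y)$ be the mass of the corridor states with signal $y$. We claim that
$$
\hat V_d(b)=q^{d-1}\max_yb(y).\tag{12}
$$
This is clear for $d=1$. For $d\ge2$, induction shows that guessing $y$ has open-loop value $q^{d-1}b(y)$ and closed-loop value $q^{d-2}b(y)$. Rule (8) selects the open-loop value, proving (12).

**Unknown Key.** Call a belief on level $d\ge2$ corridor states *tracking* if $k$ is uniform while $u$, $y$, and $k-z$ are known. We claim that it has value $\lambda^{d-1}$.

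Guessing the signal correctly in closed-loop mode gives a tracking belief if $d\ge3$. If $d=2$, it reveals the key and the final signal. By induction, $\hat V_d^{CL}=\lambda^{d-2}$.

Now suppose that the observation is skipped. If $d\ge3$, the new remainder is uniform and independent of $k$. Later observations depend only on that remainder, the signals, fresh shares, and the actions. If $d=2$, no further observation precedes the final action. In both cases, any policy guesses the key with probability at most $1/\ell$. By Lemma 1(a),
$$
\hat V_d^{OL}\le1/\ell<q\lambda^{d-2}.
$$
Rule (8) therefore returns $\lambda\hat V_d^{CL}=\lambda^{d-1}$, as claimed.

**Completing the Proof.** A level $j$ lobby belief with a uniform key has value at least $v_j\lambda^{j-2}$. For $j=2$ this is immediate. For $j\ge3$, leaving in open-loop mode puts mass $v_j$ on a tracking belief and the rest on the sink, so Lemma 1 applies.

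The replanning agent always knows its lobby state $(d,k)$. For $d\ge3$, (12) shows that leaving is worth $v_dq^{d-2}$ in both modes. Open-loop waiting is worth at least
$$
v_{d-1}\lambda^{d-3}=(1+\zeta)\,v_dq^{d-2},
$$
which is strictly larger. The agent therefore waits until level $2$, and
$$
W_D=v_2=(1+\zeta)^{D-2}\,q^{D-2}\,\mu^{\binom{D-2}2}.
$$
Letting $\zeta\to0$ shows that the guarantee cannot be improved. ∎
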